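# A short proof of consistency for conformal change localization, with the correct rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharyya and Ramdas (2025) state three almost sure guarantees for the matrix of conformal $p$-values (MCP) algorithm on $n$ observations. Its confidence set has size $o(n)$, its changepoint estimator is ratio-consistent, and the estimator is eventually within $n^{1/4}$ of the changepoint. We prove the first two in about a page, by counting the observations that fall in one half-line. The pre- and post-change distributions need only be different. The third guarantee cannot be proved, because it is false for every pair of distributions satisfying the original assumptions. So is the theorem on empirical distributions of $p$-values from which it was derived. Our proof gives the almost sure rate $\sqrt{n\log n}$ in its place, and we show that this order cannot be improved.

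## 1. Introduction

Suppose that independent observations $X_1,\dots,X_n$ follow a law $R$ up to an unknown time $\tau$, and a different law $Q$ afterwards. Neither law is known, and we want both an estimate of $\tau$ and a confidence set for it. The MCP algorithm of Dandapanthula and Ramdas (2025) supplies both. For each candidate $t$, it tests whether the sequential conformal $p$-values on either side of $t$ look uniform. Coverage follows from exchangeability. The harder question is whether wrong candidates are rejected.

Bhattacharyya and Ramdas (2025), henceforth BR, address this question in their Theorem 6. They deduce it from their Theorem 4, which is their principal result on conformal $p$-values. Neither theorem is correct as printed. This paper gives a short proof of the true parts of Theorem 6 under weaker hypotheses. It also disproves the false statements and replaces them by correct ones.

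**Notation.** We write $[n]=\{1,\dots,n\}$ and use one letter for a distribution on $\mathbb R$ and its CDF. The CDF of $U(0,1)$ is $u$, and $\|\cdot\|$ is the supremum norm. If $\widehat F$ is the empirical CDF of $m$ independent $U(0,1)$ variables, then $K_m$ denotes the CDF of $\sqrt m\,\|\widehat F-u\|$.

### 1.1 The localization problem and the claimed guarantees

Throughout, $\tau\in[n-1]$ and $X_1,\dots,X_n$ are independent and real-valued, with $X_k\sim R$ for $k\le\tau$ and $X_k\sim Q$ for $k>\tau$, where $R\ne Q$. Put
$$
\Delta=\|R-Q\|>0,\qquad \gamma=\frac{\min(\tau,n-\tau)}{2n}\,\Delta,\qquad \varepsilon_t=\exp\Big(-\frac{\gamma^2(t-\tau)^2}{2n}\Big).
$$
Like the theory in BR, we use the identity score. For any other fixed score, the results apply with $R,Q$ replaced by the laws of the scores. Asymptotic statements refer to the following setting.

**Assumption 1 (Triangular array).** For each large $n$ we observe a sample as above, with $R\neq Q$ fixed and $\tau=\tau_n=\lfloor cn\rfloor$ for a fixed $c\in(0,1)$. The dependence between rows is arbitrary.

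In this setting $\gamma\to\min(c,1-c)\Delta/2>0$. Assumptions 2–4 of BR imply Assumption 1. They also require $Q\ll R$, continuous densities, finite second moments of $dQ/dR$, and conditions on mixture quantiles. They hold, for example, for $R=N(0,1)$ and $Q=N(1,1)$.

Let $\widehat\tau_n$ be the MCP estimator and $l_{n,1-\alpha}$ the size of the MCP confidence set (see Section 3). Theorem 6 of BR asserts that, almost surely,
$$
\text{(a)}\ \ \frac{l_{n,1-\alpha}}{n}\to0,\qquad
\text{(b)}\ \ \frac{\widehat\tau_n}{\tau_n}\to1,\qquad
\text{(c)}\ \ \mathbf 1\big(|\widehat\tau_n-\tau_n|\le n^{1/4}\big)\to1 .
$$

### 1.2 Related Works

**Conformal changepoint localization.** The algorithm and its coverage guarantee are due to Dandapanthula and Ramdas (2025). Statements (a) and (b) are due to BR. Their argument passes through three lemmas and four theorems, and rests on sums of likelihood ratios over order statistics. We know of no other proof of (a) and (b), and of no earlier correction of (c). Hore and Ramdas (2026) prove that the normalized size of the confidence set vanishes for a different procedure, CONCH, with likelihood-ratio scores. They also report that MCP sets are often wider than necessary.

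**Conformal $p$-values after a change.** The null law of sequential conformal $p$-values is given by Vovk et al. (2003, 2005). Bhattacharyya and Ramdas (2026) study their post-change behaviour in order to bound sequential detection delays. Closest in spirit to our Theorem 1 is the work of Ding et al. (2026). They derive finite-sample power bounds for histogram betting martingales by applying concentration to the underlying independent scores. Both papers note that a long pre-change history dilutes the evidence for a change. The same effect invalidates Theorem 4 of BR.

**Ranks and empirical distributions.** Khmaladze and Parjanadze (1986) prove limit theorems for sequential ranks under contiguous alternatives. Locating a change through counts in half-lines is classical; see Carlstein (1988) and Dümbgen (1991). Dümbgen's estimators have error $O_P(1)$ for fixed $R,Q$. Our lower bound therefore describes MCP and is not a limit of the problem itself. Its proof uses the standard device of a change of measure followed by the Cauchy–Schwarz inequality.

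### 1.3 Our Contributions

- We prove (a) and (b) for all $R\ne Q$, including laws with atoms and mutually singular laws, with an explicit finite-sample bound (Theorems 1 and 3). Beyond the null law of the $p$-values, the proof uses Hoeffding's inequality twice and the Dvoretzky–Kiefer–Wolfowitz inequality once.
- We disprove Theorem 4 of BR and give a corrected version (Theorem 2).
- We disprove (c) for every rule that breaks ties between maximizers, and show that the almost sure rate $\sqrt{n\log n}$ is optimal for MCP (Theorem 4). This part is not needed for (a) and (b).

**Structure of the paper.** Section 2 treats the sequential $p$-values, Section 3 the algorithm, and Section 4 the lower bound. Complete proofs are in Appendix A.

## 2. Conformal $p$-values under distribution change

Let $\theta_1,\dots,\theta_n$ be independent $U(0,1)$ variables, independent of the data. Define
$$
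p_k=\frac{\#\{i\le k:X_i<X_k\}+\theta_k\,\#\{i\le k:X_i=X_k\}}{k}. \tag{1}
$$

**Fact 2.1 (Vovk et al., 2003, 2005).** *If $X_1,\dots,X_m$ are exchangeable, then $p_1,\dots,p_m$ are independent $U(0,1)$ variables.*

Let $\widehat F_t$ be the empirical CDF of $p_1,\dots,p_t$, and set
$$
D_t=t\,\|\widehat F_t-u\|=\sup_{z\in[0,1]}\big|\#\{k\le t:p_k\le z\}-tz\big|. \tag{2}
$$
The *reflection* $(X_k,\theta_k)\mapsto(-X_k,1-\theta_k)$ sends each $p_k$ to $1-p_k$ and leaves $D_t$ unchanged. In particular, it does not matter whether (1) is written with $<$ or with $>$.

The next result says that $D_t$ grows at least linearly after the change.

**Theorem 1.** *For $\tau<t\le n$,*
$$
\mathbb P\big(D_t\le\gamma(t-\tau)/2\big)\le2\varepsilon_t .
$$

The proof never computes the law of a post-change $p$-value. Take a left half-line $I$ to which $Q$ gives more mass than $R$. If $X_k\in I$, then $p_k$ is at most the fraction of the first $k$ observations that lie in $I$. The pre-change data keep this fraction below a fixed level $z<Q(I)$. So the indicators $\mathbf 1(p_k\le z)$ dominate the *independent* indicators $\mathbf 1(X_k\in I)$, whose mean exceeds $z$.

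Theorem 4 of BR claims that $\liminf_n\|\widehat F_{t_n}-u\|>0$ almost surely when $t_n=\lfloor cn+\tilde c\,n^{1/4}\rfloor$ and $\tilde c>0$. In fact this conclusion needs linearly many post-change observations.

**Theorem 2.** *Let Assumption 1 hold and let $\tau_n\le t_n\le n$. Compute $\widehat F_{t_n}$ from the $n$th row.*

1. *If $\liminf_n(t_n-\tau_n)/n>0$, then $\liminf_n\|\widehat F_{t_n}-u\|>0$ almost surely.*
2. *If $t_n-\tau_n=o(n)$, then $\|\widehat F_{t_n}-u\|\to0$ almost surely. In particular, Theorem 4 of BR is false.*

The argument of BR breaks in Step 1 of their proof. An average of conditional CDFs along row $n$ is treated there as a Cesàro mean of the last entries of successive rows. Those last entries are all post-change, whereas only $O(n^{1/4})$ terms of the row average are.

## 3. The MCP algorithm: description and consistency

For each candidate $t\in[n-1]$, take independent $U(0,1)$ randomizers $\theta^{(t)}_1,\dots,\theta^{(t)}_n$, independent of the data. They may be reused or redrawn as $t$ varies; our proofs cover both cases. Compute the statistic $D_t$ of (2) from $X_1,\dots,X_t$. Compute the same statistic from the reversed sequence $X_n,\dots,X_{t+1}$, and call it $D'_t$. In both cases $X_k$ is paired with $\theta_k^{(t)}$. Set
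$$
p_t^{\rm left}=1-K_t\Big(\frac{D_t}{\sqrt t}\Big),\qquad
p_t^{\rm right}=1-K_{n-t}\Big(\frac{D'_t}{\sqrt{n-t}}\Big),\qquad
p_t^{\rm CONF}=\min\{2p_t^{\rm left},2p_t^{\rm right},1\}.
$$
The confidence set is $C_{n,1-\alpha}=\{t\in[n-1]:p_t^{\rm CONF}>\alpha\}$, and $l_{n,1-\alpha}=|C_{n,1-\alpha}|$. The estimator $\widehat\tau_n$ is any maximizer of $p_t^{\rm CONF}$.

**Theorem 3.** *Let $r_n=\gamma^{-1}\sqrt{6n\log n}$. With probability at least $1-4n^{-2}$,*
$$
|\widehat\tau_n-\tau|\le r_n\qquad\text{and}\qquad C_{n,1-\alpha}\subseteq[\tau-r_n,\tau+r_n]\ \text{ for all }\alpha\in[4n^{-3},1).
$$
*Hence, under Assumption 1 and for every $\alpha\in(0,1)$, almost surely*
$$
l_{n,1-\alpha}=O\big(\sqrt{n\log n}\big),\qquad |\widehat\tau_n-\tau_n|=O\big(\sqrt{n\log n}\big).
$$
*In particular, (a) and (b) hold.*

The proof turns Theorem 1 into the bound
$$
\mathbb P\big(p_t^{\rm CONF}>4\varepsilon_t\big)\le2\varepsilon_t\qquad(t\ne\tau), \tag{3}
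$$
and then takes a union bound over $t$.

Inequality (3) also applies to testing. Under Assumption 1, the test that rejects a candidate $t_n$ when $p_{t_n}^{\rm CONF}\le\alpha$ has power tending to one whenever $|t_n-\tau_n|/\sqrt n\to\infty$. This contains the consistency statement in Proposition 7 of BR, where the separation is linear in $n$.

## 4. Sharpness of the localization rate

The failure of Theorem 4 of BR does not by itself refute (c). The following result does, since its hypotheses are implied by those of BR.

**Theorem 4.** *Let Assumption 1 hold, with $R$ continuous, $Q\ll R$ and $V=\int(dQ/dR)^2\,dR<\infty$. Put $B=1+18V/(c\Delta^2)$. For all sufficiently large $n$ and all $M\in[4,\sqrt{\log n}\,]$,*
$$
\mathbb P\big(\text{no maximizer of }p_t^{\rm CONF}\text{ lies within }M\sqrt n\text{ of }\tau_n\big)\ge e^{-BM^2}. \tag{4}
$$
*Consequently, (c) fails, even with convergence in probability. If the rows, together with their randomizers, are independent, then*
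$$
\limsup_{n\to\infty}\frac{|\widehat\tau_n-\tau_n|}{\sqrt{n\log n}}\ge B^{-1/2}\quad\text{almost surely.}
$$

The idea is that the pre-change $p$-values fluctuate on the scale $\sqrt n$. With probability bounded away from zero, this fluctuation has the shape needed to cancel the effect of the first few multiples of $\sqrt n$ post-change $p$-values. A late candidate then looks more uniform than every candidate near $\tau_n$.

## 5. Conclusion

MCP is consistent whenever the distribution of the score changes, and a count in one half-line suffices to show it. The size and ratio-consistency statements of BR hold without their regularity assumptions. Their rate $n^{1/4}$ must be replaced by $\sqrt{n\log n}$.

## Appendix A. Auxiliary Facts and Proofs of Results

**Fact A.1 (Hoeffding, 1963, Theorem 1 and its maximal form in Section 2).** *If $Z_1,\dots,Z_m\in[0,1]$ are independent and $a>0$, then*
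$$
\mathbb P\Big(\max_{k\le m}\sum_{i\le k}(Z_i-\mathbb EZ_i)\ge a\Big)\le e^{-2a^2/m}.
$$
*The same bound holds with $\mathbb EZ_i-Z_i$ in place of $Z_i-\mathbb EZ_i$.*

**Fact A.2 (Dvoretzky et al., 1956; Massart, 1990).** *Let $\widehat F$ be the empirical CDF of $m$ independent draws from a continuous CDF $F$. Then $\sqrt m\,\|\widehat F-F\|$ has the continuous CDF $K_m$, and $1-K_m(x)\le2e^{-2x^2}$ for $x\ge0$.*

### A.1 Consistency

**Proof of Theorem 1.** The function $Q-R$ is right-continuous, has left limits, and vanishes at $\pm\infty$. So its absolute value attains $\Delta$ at a point or as a left limit. Passing to a complement if necessary, we obtain an open or closed half-line $I$ with $Q(I)-R(I)=\Delta$. By reflection, we may assume that $I$ is a left half-line. Put
$$
z=Q(I)-\gamma\in(0,1),\qquad N_k=\#\{i\le k:X_i\in I\}.
$$
Since $\tau\Delta\ge2n\gamma$, for $\tau<k\le n$ we have
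$$
\mathbb EN_k=kQ(I)-\tau\Delta=kz+k\gamma-\tau\Delta\le kz-n\gamma .
$$
By Fact A.1, the event $G=\{N_k\le kz\text{ for all }\tau<k\le n\}$ therefore fails with probability at most $e^{-2n\gamma^2}\le\varepsilon_t$.

If $X_k\in I$, then every $X_i\le X_k$ lies in $I$, so $p_k\le N_k/k$. Hence on $G$ we have $\mathbf 1(p_k\le z)\ge Y_k$ for all $k$, where
$$
Y_k=\begin{cases}\mathbf 1(p_k\le z),&k\le\tau,\\ \mathbf 1(X_k\in I),&k>\tau.\end{cases}
$$
Thus $D_t\ge\sum_{k\le t}Y_k-tz$ on $G$.

By Fact 2.1 and the independence of the data, the $Y_k$ are independent. Their mean is $z$ for $k\le\tau$ and $z+\gamma$ for $k>\tau$. So $\sum_{k\le t}Y_k-tz$ has mean $\gamma(t-\tau)$. By Fact A.1, the probability that it is at most half its mean is at most $e^{-\gamma^2(t-\tau)^2/(2t)}\le\varepsilon_t$. Adding the two failure probabilities gives the result. ∎

**Proof of Theorem 3.** Fact A.2 gives
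$$
p_t^{\rm CONF}\le4\exp\big(-2\max(D_t,D_t')^2/n\big). \tag{5}
$$
For $t>\tau$, Theorem 1 and (5) give (3). For $t<\tau$, apply Theorem 1 to the reversed sample, which has changepoint $n-\tau$ and the same $\gamma$. This bounds $D_t'$ from below and again gives (3).

If $|t-\tau|>r_n$, then $\varepsilon_t\le n^{-3}$. By (3), outside an event of probability at most $2n^{-2}$, all such $t$ satisfy $p_t^{\rm CONF}\le4n^{-3}$.

By Fact 2.1, both $p_\tau^{\rm left}$ and $p_\tau^{\rm right}$ are uniform. So $p_\tau^{\rm CONF}>4n^{-3}$ outside an event of probability at most $4n^{-3}\le2n^{-2}$.

Outside these two events, no $t$ with $|t-\tau|>r_n$ is a maximizer, and none belongs to $C_{n,1-\alpha}$ when $\alpha\ge4n^{-3}$. The almost sure statements follow from the Borel–Cantelli lemma, since $\gamma$ has a positive limit and $\tau_n/n\to c$. ∎

This completes the proof of (a) and (b).

### A.2 The corrections

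For a list $a=(a_1,\dots,a_m)$ in $[0,1]$, let $D(a)=\sup_{z\in\mathbb R}|\#\{k:a_k\le z\}-m\,u(z)|$. Thus $D_t=D(p_1,\dots,p_t)$.

**Lemma A.3.** *Adding, deleting or altering one entry changes $D$ by at most $1$. Moving every entry by at most $\eta$ changes $D$ by at most $m\eta$.*

*Proof.* In the first case, the expression inside the absolute value changes by at most $1$ at every $z$. In the second, the new count at $z$ lies between the old counts at $z-\eta$ and $z+\eta$. Since $u$ is $1$-Lipschitz, $D$ increases by at most $m\eta$. Exchanging the two lists gives the reverse bound. ∎

**Proof of Theorem 2.** In case 1, the numbers $\varepsilon_{t_n}$ are summable. By Theorem 1 and the Borel–Cantelli lemma, almost surely
$$
\|\widehat F_{t_n}-u\|\ge \frac{D_{t_n}}n>\frac{\gamma(t_n-\tau_n)}{2n}
$$
for all large $n$. The right side is bounded away from zero.

In case 2, Facts 2.1 and A.2 give $\mathbb P(D_{\tau_n}>\sqrt{n\log n})\le2n^{-2}$. Lemma A.3 gives $D_{t_n}\le D_{\tau_n}+t_n-\tau_n$. Hence, almost surely for all large $n$,
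$$
\|\widehat F_{t_n}-u\|\le\frac{\sqrt{n\log n}+t_n-\tau_n}{\tau_n}\longrightarrow0 .\qquad ∎
$$

The last proof needs one more classical result.

**Fact A.4 (Kolmogorov, 1933).** *For $x>0$, as $m\to\infty$,*
$$
K_m(x)\to K(x)=\frac{\sqrt{2\pi}}x\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8x^2)} .
$$
*In particular, $K(0.5)>0.03$ and $K(0.6)<0.14$.*

**Proof of Theorem 4.** Throughout, $n$ is large and all estimates are uniform in $M\in[4,\sqrt{\log n}\,]$.

The map $x\mapsto R(x)$ is strictly increasing on a set of full $R$-measure, hence of full $Q$-measure. Applying it to the data almost surely preserves the ranks, and it preserves $\Delta$ and $V$. We may therefore assume that $R=u$ and that $Q$ has a density $q$ on $[0,1]$ with $\int q^2=V$. Almost surely there are no ties.

Set
$$
g=Q-u,\qquad h=\lceil2M\sqrt n/\Delta\rceil,\qquad t=\tau+h<n .
$$
Then $\|g\|=\Delta$ and $\sqrt n\le h\le3M\sqrt n/\Delta$. Since $\tau\ge cn/2$, we have
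$$
Vh^2/\tau\le(B-1)M^2=O(\log n). \tag{6}
$$
Let $p_1,\dots,p_t$ be the $p$-values (1) used for candidate $t$. For $z\in[0,1]$, put
$$
A_0(z)=\#\{k\le\tau:p_k\le z\}-\tau z,\qquad A_1(z)=\#\{\tau<k\le t:p_k\le z\}-hz,
$$
so that $D_t=\|A_0+A_1\|$.

**Step 1: $A_1$ is close to $hg$.** Let $\eta=n^{-1/8}$. Let $\widehat R$ and $\widehat Q$ be the empirical CDFs of $X_1,\dots,X_\tau$ and of $X_{\tau+1},\dots,X_t$. Both samples have size at least $\sqrt n$. By Fact A.2, the event
$$
E_1=\{\|\widehat R-u\|\le\eta,\ \|\widehat Q-Q\|\le\eta\}
$$
fails with probability at most $4e^{-2n^{1/4}}$.

For $\tau<k\le t$ we have $0\le kp_k-\tau\widehat R(X_k)\le k-\tau$. Hence $|p_k-\widehat R(X_k)|\le h/\tau\le\eta$, and on $E_1$ we get $|p_k-X_k|\le2\eta$. The empirical CDF of these $h$ $p$-values at $z$ then lies between $\widehat Q(z-2\eta)$ and $\widehat Q(z+2\eta)$. By the Cauchy–Schwarz inequality, $|Q(z\pm2\eta)-Q(z)|\le\sqrt{2\eta V}$. Therefore, on $E_1$,
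$$
\|A_1-hg\|\le h\big(\eta+\sqrt{2\eta V}\big)=o(\sqrt n). \tag{7}
$$

**Step 2: $A_0$ can be close to $-hg$.** Let $w=\min(1,hq/\tau)$ and $f=1-w+\int_0^1w$. Then $f$ is a probability density on $[0,1]$, and
$$
\int f^2\le1+\int w^2\le1+Vh^2/\tau^2 .
$$
Let $F$ be its CDF, and let $\rho=hq-\tau w=(hq-\tau)_+$. We have $0\le\rho\le h^2q^2/\tau$ and
$$
\tau\big(F(z)-z\big)+hg(z)=\int_0^z\rho-z\int_0^1\rho .
$$
Hence $\|\tau(F-u)+hg\|\le Vh^2/\tau$.

Let $E_2=\{\sqrt\tau\,\|\widehat F_\tau-F\|\le1/2\}$, where $\widehat F_\tau$ is the empirical CDF of $p_1,\dots,p_\tau$. Since $A_0=\tau(\widehat F_\tau-u)$, it follows from (6) that on $E_2$
$$
\|A_0+hg\|\le\sqrt\tau/2+O(\log n). \tag{8}
$$
If $p_1,\dots,p_\tau$ were independent with density $f$, then $E_2$ would have probability $K_\tau(1/2)$. They are in fact independent and uniform, so the Cauchy–Schwarz inequality and (6) give
$$
K_\tau(1/2)^2=\Big(\mathbb E\Big[\mathbf 1_{E_2}\prod_{k\le\tau}f(p_k)\Big]\Big)^2\le\mathbb P(E_2)\Big(\int f^2\Big)^{\tau}\le\mathbb P(E_2)\,e^{(B-1)M^2}.
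$$

**Step 3: the late candidate has $p$-value one.** Let $E_3=\{p_t^{\rm right}\ge1/2\}$. This event depends only on the observations and randomizers with index above $t$. It is therefore independent of $E_2$, and it has probability $1/2$ by Fact 2.1. For $E=E_1\cap E_2\cap E_3$ we obtain
$$
\mathbb P(E)\ge\tfrac12K_\tau(1/2)^2e^{-(B-1)M^2}-4e^{-2n^{1/4}}\ge10^{-4}e^{-(B-1)M^2}\ge e^{-BM^2},
$$
using Fact A.4 and $16\le M^2\le\log n$.

On $E$, (7) and (8) give $D_t\le0.6\sqrt t$. Hence $p_t^{\rm left}\ge1-K_t(0.6)\ge1/2$, and so $p_t^{\rm CONF}=1$.

**Step 4: no candidate near $\tau$ has $p$-value one.** On $E$, (8) gives
$$
D(p_1,\dots,p_\tau)=\|A_0\|\ge h\Delta-\sqrt n\ge(2M-1)\sqrt n .
$$
Let $|s-\tau|\le M\sqrt n$, so that $s<t$. By Lemma A.3, $D(p_1,\dots,p_s)\ge(M-1)\sqrt n$.

Candidate $s$ may use different randomizers. As there are no ties, this moves $p_k$ by at most $1/k$. By Lemma A.3, altering the first $\lfloor\sqrt n\rfloor$ entries costs at most $\sqrt n$. The remaining entries move by at most $n^{-1/2}$, which costs at most another $\sqrt n$. Thus $D_s\ge(M-3)\sqrt n\ge\sqrt n$, and (5) gives $p_s^{\rm CONF}\le4e^{-2}<1$. So on $E$ no such $s$ is a maximizer, which proves (4).

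Taking $M=4$ in (4) gives $\limsup_n\mathbb P(|\widehat\tau_n-\tau_n|\le n^{1/4})\le1-e^{-16B}<1$, so (c) fails. Taking $M=\sqrt{(\log n)/B}$ makes the right side of (4) equal to $1/n$. For independent rows, the second Borel–Cantelli lemma then gives the last assertion. ∎

## References

- S. Bhattacharyya and A. Ramdas (2025). Theoretical guarantees for change localization using conformal $p$-values. arXiv:2510.08749.
- S. Bhattacharyya and A. Ramdas (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.
- E. Carlstein (1988). Nonparametric change-point estimation. *Annals of Statistics* 16.
- S. Dandapanthula and A. Ramdas (2025). Offline changepoint localization using a matrix of conformal $p$-values. arXiv:2505.00292.
- Y. Ding, L. Wei, X. Zhu and W. Dai (2026). Reference-null calibrated thresholds for e-processes with applications to conformal martingales. arXiv:2609.32678.
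- L. Dümbgen (1991). The asymptotic behavior of some nonparametric change-point estimators. *Annals of Statistics* 19.
- A. Dvoretzky, J. Kiefer and J. Wolfowitz (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics* 27.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.
- R. Hore and A. Ramdas (2026). Conformal changepoint localization. arXiv:2602.06267.
- E. V. Khmaladze and A. M. Parjanadze (1986). Functional limit theorems for linear statistics from sequential ranks. *Probability Theory and Related Fields* 73.
- A. N. Kolmogorov (1933). Sulla determinazione empirica di una legge di distribuzione. *Giornale dell'Istituto Italiano degli Attuari* 4.
- P. Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.
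- V. Vovk, I. Nouretdinov and A. Gammerman (2003). Testing exchangeability on-line. *Proceedings of the 20th International Conference on Machine Learning*.
- V. Vovk, A. Gammerman and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
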